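\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\begin{document}

\title{Facility Assignment with Fair Cost Sharing: A~Short Proof of the Lower Bound for Deterministic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Lower Bound for Facility Assignment with Fair Cost Sharing}
\institute{}
\maketitle

\begin{abstract}
In facility assignment with fair cost sharing, $n$ agents on the real line report their positions, and a mechanism sends each of them to one of $m$ given facilities. An agent pays her distance to that facility and an equal share of its building cost. Ma, Xiao, Bai and Cheng showed that every deterministic mechanism that is strategyproof and anonymous has an unbounded approximation ratio for the social cost, already for $m=n=2$. The ratio is the worst case over all positions and building costs. Their proof goes through a classification of all such mechanisms.

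We give a direct proof that inspects six profiles and needs no auxiliary lemma. It yields the same numerical bound and does not use anonymity. The same argument rules out a bounded ratio for deterministic strategyproof mechanisms for every fixed $m\ge 2$ and $n\ge 2$.
\end{abstract}

\section{Introduction}

We revisit the one-dimensional Facility Assignment Game with Fair Cost Sharing (FAG-FCS) of Ma, Xiao, Bai and Cheng~\cite{ma2024}. Agents and facilities are points of the real line, and every agent is served by one facility. The users of a facility divide its building cost equally, and each of them also pays for her own trip. An agent therefore wants a facility that is both close to her and well attended.

When positions are private, the assignment must be computed from the agents' reports. One would like a mechanism that rewards no lie and keeps the total cost within a fixed factor of the optimum. The main impossibility theorem of Ma et al.~\cite[Theorem~3]{ma2024} says that no deterministic anonymous mechanism does both, even with two agents and two facilities.

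Their proof, the only one we know of, first describes all strategyproof and anonymous mechanisms for $m=n=2$. Four structural lemmas lead to a list of five types of mechanisms. The list is justified through three cases, six subcases and several limit arguments, and the bound is then read off from it. Our aim is to reach the bound without describing the mechanisms.

\subsection{Contributions}

We prove that for $m=n=2$ every deterministic strategyproof mechanism, anonymous or not, has an unbounded approximation ratio (Theorem~\ref{thm:lb}). The idea is to take two equally expensive facilities far apart. A good mechanism must serve the agents on the spot whenever both stand at facilities. An agent near the midpoint, however, would rather share either facility than be alone. We deduce that an agent who reports the position of her nearest facility pulls a central partner there. If both agents are central, on opposite sides of the midpoint, then each can impose her own favorite facility, which is impossible. The whole proof is in Section~\ref{sec:two}.

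The remaining results are supplements, and Theorem~\ref{thm:lb} does not depend on them. Moving agents one at a time extends the bound to all fixed $m,n\ge2$ (Theorem~\ref{thm:general}). The six-profile argument also characterizes the deterministic, strategyproof and anonymous mechanisms for $m=n=2$ (Theorem~\ref{thm:char}). Finally, we shorten the proof of the other principal result of~\cite{ma2024}, that a pure Nash equilibrium (PNE) on the line can be found in polynomial time (Theorem~\ref{thm:pne}).

\subsection{Related Work}

\paragraph{Facility Assignment with Fair Cost Sharing}
The closest work is~\cite{ma2024}, and we reuse several of its ideas. Our hard environment is theirs, up to scaling and translation. The deviation in which one agent copies the other's report appears in the proof of their Lemma~4. Profiles with both agents near the point of indifference appear in Case~3 of the proof of their Theorem~4, after the thresholds of the mechanism have been located. Our observation is that one such profile gives a contradiction after only two intermediate profiles. Thresholds, limits and anonymity can then all be dropped.

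\paragraph{Mechanism Design without Money}
Procaccia and Tennenholtz~\cite{pt2013} initiated approximate mechanism design without money. Fotakis and Tzamos~\cite{ft2014} show that deterministic, anonymous and strategyproof mechanisms for locating $K\ge3$ facilities on the line have an unbounded ratio with $K+1$ or more agents. Like them, we use the approximation guarantee to constrain the outcome on widely separated profiles. Reasoning about the outcomes that an agent can reach by changing her report is standard; see the option sets of Barber\`a and Peleg~\cite{bp1990}. So is changing reports one at a time, as in Muller and Satterthwaite~\cite{ms1977}. Jackson and Nicol\`o~\cite{jn2004} study strategyproof provision of an excludable public good when agents care about the number of its users. They require efficiency rather than approximation.

\paragraph{PNEs in Congestion Games}
When agents choose facilities themselves, a PNE exists by the potential argument of Rosenthal~\cite{rosenthal1973}. Hansen and Telelis~\cite{ht2008} study these equilibria in general metric spaces. On the line, Ma et al.~\cite{ma2024} minimize the potential by dynamic programming, and we follow that plan.

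\section{Preliminaries}

We keep the model of~\cite{ma2024} and write $[n]=\{1,\dots,n\}$. Agent $i\in[n]$ has a position $x_i\in\mathbb{R}$, and $\mathbf{x}=(x_1,\dots,x_n)$ is the \emph{profile}. Facility $j\in[m]$ has a position $\ell_j\in\mathbb{R}$ and a \emph{building cost} $b_j>0$. These facility data form the \emph{environment} $\mathbf{e}$.

An \emph{assignment} $\mathbf{s}\in[m]^n$ sends agent $i$ to facility $s_i$, and $n_j(\mathbf{s})$ counts the agents sent to $j$. If agent $i$ is at $x$, her \emph{cost} is
\[
 c_i(x,\mathbf{s})=|x-\ell_{s_i}|+\frac{b_{s_i}}{n_{s_i}(\mathbf{s})}.
\]
A \emph{best assignment} of an agent is one that minimizes her cost. The \emph{social cost} is $\mathrm{SC}(\mathbf{x},\mathbf{s},\mathbf{e})=\sum_i c_i(x_i,\mathbf{s})$. It equals the total distance traveled plus the building costs of the facilities in use. Its minimum over $\mathbf{s}$ is denoted by $OPT(\mathbf{x},\mathbf{e})$.

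Supplementary statements carry the sign $\clubsuit$ and are proved in the appendix. None of our proofs invokes an outside result.

\section{The Lower Bound for Strategyproof Mechanisms}

For fixed $m$ and $n$, a \emph{mechanism} $f$ maps a profile and an environment to an assignment. In particular, all mechanisms in this paper are deterministic. Once the environment is fixed, we write $f(\mathbf{x})$ for the outcome and $f_i(\mathbf{x})$ for the facility of agent $i$.

\begin{definition}[strategyproofness]
We call $f$ strategyproof if, in every environment,
\[
 c_i(x_i,f(\mathbf{x}))\le c_i(x_i,f(\mathbf{x}'))
\]
for every agent $i$ and all profiles $\mathbf{x},\mathbf{x}'$ that differ only in coordinate $i$.
\end{definition}

\begin{definition}[approximation ratio]
The approximation ratio of $f$ is
\[
 \sup_{\mathbf{x},\mathbf{e}}\ \frac{\mathrm{SC}(\mathbf{x},f(\mathbf{x},\mathbf{e}),\mathbf{e})}{OPT(\mathbf{x},\mathbf{e})}.
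\]
\end{definition}

Our main theorem is Theorem~3 of~\cite{ma2024} with the anonymity hypothesis removed.

\begin{theorem}\label{thm:lb}
For $m=n=2$, every deterministic strategyproof mechanism has an unbounded approximation ratio for the social cost.
\end{theorem}

\subsection{Proof of the Lower Bound for $m=n=2$}\label{sec:two}

\begin{proof}
Fix $D>1$, and let $\ell_1=-D$, $\ell_2=D$ and $b_1=b_2=6$. We use four positions, at which an agent has the following costs.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{ccccc}
\toprule
Position & Both at $\ell_1$ & Both at $\ell_2$ & Alone at $\ell_1$ & Alone at $\ell_2$\\
\midrule
$-D$ & $3$    & $2D+3$ & $6$    & $2D+6$\\
$-1$ & $D+2$  & $D+4$  & $D+5$  & $D+7$\\
$1$  & $D+4$  & $D+2$  & $D+7$  & $D+5$\\
$D$  & $2D+3$ & $3$    & $2D+6$ & $6$\\
\bottomrule
\end{tabular}
\end{center}
The table shows two properties.
\begin{description}
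\item[(P1)] The unique best assignment of an agent at $-D$ or $-1$ is $(1,1)$, and that of an agent at $1$ or $D$ is $(2,2)$.
\item[(P2)] An agent at $\pm1$ strictly prefers both $(1,1)$ and $(2,2)$ to all other assignments.
\end{description}

Suppose that $f$ is strategyproof with ratio less than $(2D+6)/12$. When both agents stand at facilities, serving each where she stands has social cost at most $12$. Any other assignment has social cost at least $2D+6$. Hence
\[
 f(-D,-D)=(1,1),\qquad f(-D,D)=(1,2),\qquad f(D,D)=(2,2).
\]

At the profile $(-D,1)$, agent~2 can obtain $(1,1)$ by reporting $-D$. By (P2), the outcome is thus $(1,1)$ or $(2,2)$. It is not $(2,2)$, or else at the profile $(-D,D)$ agent~2 would gain by reporting $1$. So $f(-D,1)=(1,1)$.

At the profile $(-1,D)$, agent~1 can obtain $(2,2)$ by reporting $D$. By (P2), the outcome is thus $(1,1)$ or $(2,2)$. It is not $(1,1)$, or else at the profile $(-D,D)$ agent~1 would gain by reporting $-1$. So $f(-1,D)=(2,2)$.

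At the profile $(-1,1)$, agent~1 can now obtain $(1,1)$ by reporting $-D$, and agent~2 can obtain $(2,2)$ by reporting $D$. By (P1), the outcome must be both $(1,1)$ and $(2,2)$, a contradiction.

The ratio is therefore at least $(2D+6)/12$ for every $D>1$.
\hfill$\square$
\end{proof}

Nothing is lost quantitatively. Ma et al.\ use two facilities of cost $\varepsilon$ at distance $1/\varepsilon-\varepsilon$, for small $\varepsilon>0$, and obtain the bound $1/(2\varepsilon^2)$. Scaling by $6/\varepsilon$ and translating gives our environment with $D=3/\varepsilon^2-3$, for which $(2D+6)/12=1/(2\varepsilon^2)$.

\subsection{The Lower Bound for any $m\ge2$ and $n\ge2$}

The role of agent~2 can be played by a group of $n-1$ agents who move one after another. We only have to raise the building costs so that a central agent minds the loss of a single partner more than the longer trip.

\begin{theorem}[$\clubsuit$]\label{thm:general}
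For every fixed $m\ge2$ and $n\ge2$, every deterministic strategyproof mechanism has an unbounded approximation ratio for the social cost.
\end{theorem}

\subsection{Characterization of Anonymous Mechanisms for $m=n=2$}

The lower bound no longer needs a characterization, but the same six profiles supply one.

\begin{definition}[anonymity]
A mechanism for two agents is anonymous if $f_1(x,y)=f_2(y,x)$ for all $x,y\in\mathbb{R}$, in every environment.
\end{definition}

As in~\cite{ma2024}, agents with equal reports then receive the same facility. We call facility $j$ a \emph{favorite} of the position $x$ if it minimizes $|x-\ell_j|+b_j/2$.

\begin{theorem}[$\clubsuit$]\label{thm:char}
Let $m=n=2$. A deterministic mechanism $f$ is strategyproof and anonymous if and only if, for each environment, there is a symmetric function $h:\mathbb{R}^2\to[2]$ such that
\begin{enumerate}
\item[(i)] $f(x,y)=(h(x,y),h(x,y))$ for all $x,y$;
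\item[(ii)] for each $y$, either $h(\cdot,y)$ is constant, or $h(x,y)$ is a favorite of $x$ for all $x$.
\end{enumerate}
\end{theorem}

Such a mechanism thus never separates the agents, and amounts to a vote between the two facilities. Anonymous strategyproof voting between two alternatives, with indifference allowed, is treated by Basile, Rao and Bhaskara Rao~\cite{brr2020}.

Theorem~\ref{thm:char} differs from the five types of~\cite[Definition~7]{ma2024} in the treatment of indifferent agents. For example, let $\ell_1=-1$, $\ell_2=1$ and $b_1=b_2$. Put $h(x,y)=2$ exactly when $x,y\ge0$ and $(x,y)\ne(0,0)$. This nonconstant rule is symmetric and satisfies (ii). Their nonconstant types for this environment are IV and~V. The rule is not of type~IV, since $h(0,0)\ne h(0,1)$, and it is not of type~V, since $h(-1,1)=1$. The discrepancy does not affect their lower bound, which needs only (i).

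\section{The Computation of PNEs}

Ma et al.\ also consider the game in which each agent picks her own facility.

\begin{definition}[pure Nash equilibrium]
An assignment $\mathbf{s}$ is a PNE if $c_i(x_i,\mathbf{s})\le c_i(x_i,\mathbf{s}')$ for every agent $i$ and every assignment $\mathbf{s}'$ that differs from $\mathbf{s}$ only in coordinate $i$.
\end{definition}

They compute a PNE in time $\mathcal{O}(n^2m^2)$, after showing in six cases that no PNE has crossing connections~\cite[Theorem~1 and Lemma~1]{ma2024}. It is enough that \emph{some} minimizer of the potential has no crossing, and this follows from the standard exchange argument on the line.

\begin{theorem}[$\clubsuit$]\label{thm:pne}
A PNE of the one-dimensional FAG-FCS can be found with $\mathcal{O}(n^2m+m\log m)$ arithmetic operations and comparisons.
\end{theorem}

\section{Conclusions}

Six profiles suffice to show that deterministic strategyproof mechanisms for two agents and two facilities have an unbounded approximation ratio. Anonymity plays no part, and the argument carries over to all fixed $m,n\ge2$.

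Our argument does not address randomized mechanisms, and it is natural to ask whether strategyproofness in expectation permits a bounded ratio. We also leave open the question from~\cite{ma2024} of characterizing strategyproof and anonymous mechanisms for larger $m$ and $n$.

\appendix

\section{Appendix: Proofs of the Supplementary Results}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Fix $D>1$. Let $\ell_1=-D$, $\ell_2=D$ and $\ell_j=jD$ for $3\le j\le m$, and give every facility the building cost $b=3n(n-1)$. Write $\mathbf{1}=(1,\dots,1)$ and $\mathbf{2}=(2,\dots,2)$.

Properties (P1) and (P2) hold with $\mathbf{1},\mathbf{2}$ in place of $(1,1),(2,2)$. For (P1), the stated facility is the agent's unique nearest one, and her share is smallest exactly when everybody joins her. For (P2), an agent at $\pm1$ pays at most $D+1+b/n$ under $\mathbf{1}$ or $\mathbf{2}$. If several facilities are in use, she pays at least $D-1+b/(n-1)=D+2+b/n$. If everybody uses one facility $j\ge3$, she pays at least $3D-1+b/n>D+1+b/n$.

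Let $f$ be strategyproof. An agent whose position has changed can restore the old outcome by reporting her old position. Hence (P1) and (P2) give two rules.
\begin{enumerate}
\item[(a)] The outcome $\mathbf{1}$ persists when an agent moves to $-D$ or $-1$, and the outcome $\mathbf{2}$ persists when an agent moves to $1$ or $D$.
\item[(b)] An outcome in $\{\mathbf{1},\mathbf{2}\}$ stays in this set when an agent moves to $\pm1$.
\end{enumerate}
By moving agents one at a time, we may apply both rules to groups.

Write $F(x,y)=f(x,y,\dots,y)$, and suppose that the ratio of $f$ is less than $(2D+b)/(2b)$. When all agents are at $\pm D$, serving them where they stand has social cost at most $2b$. Any other assignment has social cost at least $2D+b$. Hence
\[
 F(-D,-D)=\mathbf{1},\qquad F(-D,D)\notin\{\mathbf{1},\mathbf{2}\},\qquad F(D,D)=\mathbf{2}.
\]
By (b), both $F(-D,1)$ and $F(-1,D)$ lie in $\{\mathbf{1},\mathbf{2}\}$. If $F(-D,1)=\mathbf{2}$ or $F(-1,D)=\mathbf{1}$, then (a) would put $F(-D,D)$ in $\{\mathbf{1},\mathbf{2}\}$. So $F(-D,1)=\mathbf{1}$ and $F(-1,D)=\mathbf{2}$. Applying (a) to each of these gives $F(-1,1)=\mathbf{1}$ and $F(-1,1)=\mathbf{2}$, a contradiction.

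The ratio is therefore at least $(2D+b)/(2b)$ for every $D>1$.
\hfill$\square$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
Fix an environment. If $f$ has the form (i), anonymity says exactly that $h$ is symmetric. Given symmetry, strategyproofness says exactly (ii): an agent who can reach both facilities must receive a favorite one. It remains to show that a strategyproof and anonymous $f$ never separates the agents.

Suppose that it does. By anonymity, $f(p,q)=(1,2)$ for some $p,q$. At this profile each agent would gain if the other joined her, so
\begin{equation}\label{eq:nojoin}
 f(x,q)\ne(1,1)\quad\text{and}\quad f(p,y)\ne(2,2)\qquad\text{for all }x,y.
\end{equation}
Equal reports receive the same facility, so $f(q,q)=(2,2)$ and $f(p,p)=(1,1)$. Define the continuous function
\[
 g(x)=\Bigl(|x-\ell_1|+\frac{b_1}{2}\Bigr)-\Bigl(|x-\ell_2|+\frac{b_2}{2}\Bigr).
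\]
At $(p,q)$ neither agent gains by copying the other's report. This means that $g(p)\le-b_1/2$ and $g(q)\ge b_2/2$. With $\delta=\min\{b_1,b_2\}/4$, we can therefore choose $u,v$ such that $g(u)=-\delta$ and $g(v)=\delta$.

The unique best assignment of an agent at $u$ is $(1,1)$, and that of an agent at $v$ is $(2,2)$. For either agent, sharing the other facility costs $\delta$ more than her best assignment, whereas being alone costs at least $2\delta$ more. She can always secure sharing by copying the other report, so $f$ never leaves her alone. With~\eqref{eq:nojoin}, this gives $f(p,v)=(1,1)$ and $f(u,q)=(2,2)$.

At the profile $(u,v)$, agent~1 can now obtain her best assignment by reporting $p$, and agent~2 can obtain hers by reporting $q$. Thus $f(u,v)$ equals both $(1,1)$ and $(2,2)$, a contradiction.
\hfill$\square$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pne}}

\begin{proof}
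Sort so that $x_1\le\dots\le x_n$ and $\ell_1\le\dots\le\ell_m$. With $H_k=\sum_{t=1}^k1/t$ and $H_0=0$, Rosenthal's potential~\cite{rosenthal1973} is
\[
 \Phi(\mathbf{s})=\sum_{j=1}^m b_jH_{n_j(\mathbf{s})}+\sum_{i=1}^n|x_i-\ell_{s_i}|.
\]
When one agent switches facilities, $\Phi$ loses her old cost and gains her new cost. Every minimizer of $\Phi$ is thus a PNE.

If $s_i>s_{i+1}$, exchange these two entries. No load $n_j$ changes. The total distance does not increase, because $x\mapsto|x-\ell|-|x-\ell'|$ is nondecreasing for $\ell\le\ell'$. Such exchanges sort $\mathbf{s}$, so some minimizer satisfies $s_1\le\dots\le s_n$.

Let $P(i,j)$ be the least potential of a nondecreasing assignment of the first $i$ agents to the first $j$ facilities. We have $P(0,0)=0$ and $P(i,0)=\infty$ for $i>0$. For $j\ge1$, facility $j$ serves the last $k$ of these agents for some $k\ge0$, so
\[
 P(i,j)=\min_{0\le k\le i}\Bigl\{P(i-k,j-1)+b_jH_k+\sum_{t=i-k+1}^{i}|x_t-\ell_j|\Bigr\}.
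\]
With running sums, each of the $\mathcal{O}(nm)$ entries takes $\mathcal{O}(n)$ operations. Tracing the minimizing values of $k$ back from $P(n,m)$ gives a minimizer of $\Phi$. Including the initial sorting, we use $\mathcal{O}(n^2m+m\log m)$ operations.
\hfill$\square$
\end{proof}

\end{document}
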